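\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\K}{\mathbb K}
\newcommand{\yin}{y_{\rm in}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Approximate tracking of arbitrary velocity fields by plane\\[1mm] second grade fluids with a localized control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study velocity tracking for a second grade fluid in a smooth, bounded, simply connected plane domain, with Navier-slip or no-slip boundary conditions. The force acts only in an arbitrarily small open set, and no bound is imposed on its size. We prove that every continuous path in the energy space which starts at the given $H^3$ initial state can be followed with any accuracy, on the whole domain and uniformly in time, in $W^{1,p}$ for $p<2$. The same control approximates the path in $L^r(0,T;H^1)$ for $r<2$, and its final value in $H^1$. Hence the quadratic tracking error has infimum zero for every solenoidal target tangent to the boundary. If the control region is not dense, both exponents are sharp, and for the Navier-Stokes equations this infimum is generically positive. The proof uses fast vortex pairs which leave the control region, release a small vortex at a chosen place, and come back.\vspace{2mm}\\
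{\bf Key words.} Second grade fluid, velocity tracking, localized control, approximate controllability, vortex pairs.\vspace{2mm}\\
{\bf AMS Subject Classification.} 93B05, 76A05, 76D55, 49J20.
\end{abstract}

\section{Introduction and main results}

This paper asks which velocity fields a second grade fluid can be made to follow when it is forced only in a small part of its container. The velocity $y$ and the pressure $\pi$ satisfy
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t(y-\alpha\Delta y)-\nu\Delta y+\curl(y-\alpha\Delta y)\,y^\perp+\nabla\pi=u&\quad\mbox{in }Q,\\[1mm]
\dive y=0&\quad\mbox{in }Q,\\[1mm]
y(0)=y_0&\quad\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $u$ is the control, $\Omega\subset\mathbb R^2$ is a bounded simply connected domain with smooth boundary $\Gamma$, $I=(0,T)$ with $T>0$ arbitrary, and $Q=I\times\Omega$. We write $y^\perp=(-y_2,y_1)$ and $\curl y=\partial_1y_2-\partial_2y_1$. The viscosity $\nu$ is positive. So is the material modulus $\alpha$, except where we explicitly consider the Navier-Stokes equations, which correspond to $\alpha=0$. On $I\times\Gamma$ we impose either the Navier-slip conditions
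\begin{equation}\label{slip}
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0,
\end{equation}
where $n$ is the outer unit normal, $\tau=n^\perp$ and $Dy=\frac12(\nabla y+\nabla y^\top)$, or the no-slip condition
\begin{equation}\label{noslip}
y=0.
\end{equation}
Let $H$ be the space of divergence-free fields in $L^2(\Omega)$ that are tangent to $\Gamma$. The energy space $V$ is $H\cap H^1(\Omega)$ in case (\ref{slip}) and $H\cap H^1_0(\Omega)$ in case (\ref{noslip}). We denote by $X$ the space of fields in $V\cap H^3(\Omega)$ that satisfy the chosen boundary conditions. For $y_0\in X$ and $u,\curl u\in L^2(Q)$ there is a unique solution $y_u\in L^\infty(I;X)$. This goes back to Cioranescu and Ouazar \cite{CO} for (\ref{noslip}) and to Busuioc and Ratiu \cite{BR} for (\ref{slip}).

Under (\ref{slip}), Arada and Cipriano \cite{AC} studied the velocity tracking problem
$$
(P)\qquad\mbox{minimize}\quad \tfrac12\int_Q|y_u-y_d|^2\,dxdt+\tfrac\lambda2\int_Q|u|^2\,dxdt\quad\mbox{over }u\in U_{ad},
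$$
with $y_d\in L^2(Q)$, $\lambda\ge0$, and $U_{ad}$ nonempty, bounded, closed and convex in $L^2(I;H(\curl;\Omega))$. They obtained optimal controls and first order necessary conditions. For related stochastic and boundary control problems see \cite{CC,Ki}. Such conditions do not tell how well the target can actually be matched. The question is trivial for large forces acting everywhere. We therefore fix a nonempty open set $\omega\subset\Omega$ and put
$$
\mathcal U_\omega=\{u\in L^2(I;H(\curl;\Omega))\mid u=0\mbox{ outside }I\times\omega\},\qquad
\mathcal Y=\{y_u\mid u\in\mathcal U_\omega\}.
$$

Most controllability results for fluids concern the state at a single time. For the Navier-Stokes equations with localized controls, global results under slip conditions are due to Coron \cite{Co} and to Coron, Marbach and Sueur \cite{CMS}. The no-slip case, a question of J.-L.~Lions, is settled in the recent preprints \cite{HLZ,LLWZ}. For second grade fluids, Ngo and Raugel \cite{NR} proved approximate controllability on the torus by finitely many Fourier modes, which act on the whole domain.

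Less is known about following a path. With forces that are not localized, velocity fields of the Navier-Stokes and Euler equations can be tracked in the relaxation norm $\sup_t\|\int_0^t(y-y_d)\,ds\|$; see Nersesyan \cite{Ne} and \cite{KNRT}. This norm allows large oscillations around the target. Rissel and Tucsnak \cite{RT} obtain tracking of this kind for a class of quadratic systems and point out obstructions in stronger norms. With localized controls, one can track finitely many degrees of freedom, such as the positions of rigid bodies \cite{GKS} or of point vortices \cite{AHY}.

There is an obvious objection to tracking the entire velocity field from $\omega$: outside $\omega$ the state solves an uncontrolled equation, and the target does not. For the Navier-Stokes equations this objection is valid in $L^2(Q)$. For $\alpha>0$ the nonlinear term is quadratic in $\nabla y$ and is sensitive to concentrations of the gradient (cf.~\cite{Ta}). We show that such concentrations can be produced from $\omega$, and directed so as to imitate any force anywhere in $\Omega$. All the results below hold for both boundary conditions and for every $y_0\in X$.

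\begin{theorem}\label{main}
Let $\alpha>0$ and $p,r\in[1,2)$. For every $y_d\in C(\bar I;V)$ with $y_d(0)=y_0$ and every $\varepsilon>0$, there exists $u\in C_c^\infty(I\times\omega)$ such that
$$
\sup_{t\in\bar I}\|y_u(t)-y_d(t)\|_{W^{1,p}}+\|y_u-y_d\|_{L^r(I;H^1)}+\|y_u(T)-y_d(T)\|_{H^1}<\varepsilon .
$$
\end{theorem}

By Sobolev embedding, tracking holds uniformly in time in $H^s(\Omega)$ for every $s<1$, and in particular in $L^2(\Omega)$. The last term alone gives global approximate controllability in $V$, in any time and from any open set. This is the analogue of Lions' density conjecture for plane second grade fluids.

The exponents cannot be improved. Let $V_p$ be the closure of $X$ in $W^{1,p}(\Omega)$, and $C_\sigma$ its closure in $C(\bar\Omega)$.

\begin{theorem}\label{sharp}
Assume that $\omega$ is not dense in $\Omega$.

\noindent{\rm(i)} Let $\alpha>0$ and $p,r\in[1,\infty)$. The set $\mathcal Y$ is dense in $L^r(I;V_p)$ if $p<2$, or if $p=2$ and $r<2$. In all other cases it is nowhere dense. It is also nowhere dense in $L^1(I;C_\sigma)$.

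\noindent{\rm(ii)} If $\alpha=0$, then $\mathcal Y$ is nowhere dense in $L^2(I;H)$.
\end{theorem}

Thus $(P)$ behaves differently for $\alpha=0$ and for any $\alpha>0$, however small. Let $\mathbb P$ be the orthogonal projector of $L^2(\Omega)$ onto $H$.

\begin{corollary}\label{cor}
Let $\alpha>0$ and $y_d\in L^2(Q)$. Then
\begin{equation}\label{inf}
\inf_{u\in\mathcal U_\omega}\|y_u-y_d\|_{L^2(Q)}=\|y_d-\mathbb Py_d\|_{L^2(Q)}.
\end{equation}
If $\bar y_m$ is an optimal state of $(P)$, where $\lambda=\lambda_m\to0$ and $U_{ad}$ is the closed ball of $\mathcal U_\omega$ with centre $0$ and radius $M_m\to\infty$, then $\bar y_m\to\mathbb Py_d$ in $L^2(Q)$. If $\alpha=0$ and $\omega$ is not dense in $\Omega$, then $(\ref{inf})$ fails for all $y_d$ in an open dense subset of $L^2(Q)$.
\end{corollary}

The main difficulty is that the state must stay near the target while the control acts. This excludes the large flow of the return method, which sweeps the fluid through $\omega$. Instead we create in $\omega$ two concentrated vortices at distance $\delta$, with strengths $\gamma R/\delta+\gamma$ and $-\gamma R/\delta$. Their velocity field has size $O(\gamma)$ in $W^{1,p}$, $p<2$, uniformly in $\delta$. Nevertheless they run around a circle of radius $R$ in a time of order $(\gamma|\log\delta|)^{-1}$. They thus return to $\omega$, where they are removed. A winding number argument shows that a third, weak vortex can be placed so that the pair carries it and leaves it near a prescribed point of the circle. By repeating such trips we act on the circle as if it belonged to $\omega$, and new circles can then be started from there. The controls are very large, and we give no estimate of their size.

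Several ingredients are known. The circular motion of two point vortices and their approximation by blobs are classical \cite{MP}. Point vortices for $\alpha>0$ and $\nu=0$, with their log-Lipschitz kernel, were treated by Oliver and Shkoller \cite{OS}. Dorsz and Glass \cite{DG} use one vortex with prescribed motion to steer finitely many others. The successive enlargement of a space of control directions follows the pattern of Agrachev and Sarychev \cite{AS}. Finally, we rely on the observation, made in \cite[Proposition 4.4]{AC} for (\ref{slip}), that the $H^1$ distance between two states can be estimated using the $H^3$ norm of only one of them.

Section 2 contains notation and kernel estimates, and Section 3 the facts we need on the state equation. The vortex pair is constructed in Section 4. In Section 5 we use it to move the state in any direction. Section 6 proves the results stated above.

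\section{Notation and preliminary results}

We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\|\cdot\|_p$, $\|\cdot\|_{1,p}$ for the norms of $L^p(\Omega)$, $W^{1,p}(\Omega)$. The open disc with centre $x$ and radius $\rho$ is $B(x,\rho)$. Until the end of Section 5, $\alpha>0$ and the exponents $p,r\in[1,2)$ are fixed. We equip $V$ with
$$
\langle y,z\rangle=(y,z)+2\alpha(Dy,Dz),\qquad\|z\|=\langle z,z\rangle^{1/2}.
$$
By Korn's inequality this norm is equivalent to that of $H^1(\Omega)$. Each $z\in V$ has a unique stream function $\psi_z\in H^2(\Omega)\cap H^1_0(\Omega)$, with $z=\nabla^\perp\psi_z$ and $\|\psi_z\|_{H^2}\le c\|z\|$. The potential vorticity of $y\in X$ is
$$
q_y=\curl(y-\alpha\Delta y).
$$
Integration by parts gives $\langle y,z\rangle=(y-\alpha\Delta y,z)=-(q_y,\psi_z)$ for all $z\in V$. Accordingly, for $h\in L^2(\Omega)$ and $\xi\in\Omega$ we define $\K h\in V$ and $k_\xi\in V$ by
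\begin{equation}\label{defK}
\langle\K h,z\rangle=-(h,\psi_z),\qquad\langle k_\xi,z\rangle=-\psi_z(\xi)\qquad\mbox{for all }z\in V.
\end{equation}
Thus $k_\xi$ is the velocity of a unit point vortex at $\xi$. Since $H^2(\Omega)\subset C^{1/2}(\bar\Omega)$, the map $\xi\mapsto k_\xi$ is bounded and continuous into $V$, and $\K h=\int_\Omega h(\xi)k_\xi\,d\xi$.

Given $h\in L^2(\Omega)$, choose $v$ with $\curl v=h$ and $\|v\|_{H^1}\le c\|h\|_2$. Then $\K h$ is the weak solution of the Stokes problem $y-\alpha\Delta y+\nabla\pi=v$, $\dive y=0$, with (\ref{slip}) or (\ref{noslip}). This solution belongs to $X$ and satisfies $\|y\|_{H^3}\le c\|v\|_{H^1}$ (see \cite{SS,BR} and \cite{Te}, respectively). Hence $\K$ is an isomorphism from $L^2(\Omega)$ onto $X$, with inverse $y\mapsto q_y$. By (\ref{defK}), $X$ is dense in $V$.

The first lemma is \cite[Lemma 4.2]{AC} in case (\ref{slip}) and is classical in case (\ref{noslip}). We give a proof that covers both.

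\begin{lemma}\label{tri}
For $y,z\in X$ we have $|(q_z\,y^\perp,z)|\le c\|y\|_{H^3}\|z\|^2$, with $c=c(\Omega,\alpha)$.
\end{lemma}
{\bf Proof.} Set $w=\curl z$ and $\theta=y^\perp\cdot z=y\cdot\nabla\psi_z$. Since $\theta=0$ on $\Gamma$,
$$
(q_z\,y^\perp,z)=(w-\alpha\Delta w,\theta)=(w,\theta-\alpha\Delta\theta)+\alpha\int_\Gamma w\,\partial_n\theta\,dS.
$$
We have $\Delta\theta=y\cdot\nabla w+2\nabla y:\nabla^2\psi_z+\Delta y\cdot\nabla\psi_z$ and $(w,y\cdot\nabla w)=0$. The interior term is therefore bounded by $c\|w\|_2(\|y\|_{1,\infty}\|z\|+\|\Delta y\|_4\|z\|_4)\le c\|y\|_{H^3}\|z\|^2$.

On $\Gamma$ write $y=y_\tau\tau$ and $z=z_\tau\tau$. Incompressibility gives $n\cdot\partial_ny=-\partial_\tau y_\tau$, and likewise for $z$. Thus $\partial_n\theta=y_\tau\partial_\tau z_\tau-z_\tau\partial_\tau y_\tau$, which vanishes in case (\ref{noslip}). In case (\ref{slip}) we have $w=fz_\tau$ on $\Gamma$, with $f=2\tau\cdot\partial_\tau n$. Integrating by parts along $\Gamma$,
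$$
\int_\Gamma w\,\partial_n\theta\,dS=-\int_\Gamma z_\tau^2\left(\tfrac12\partial_\tau(fy_\tau)+f\partial_\tau y_\tau\right)dS,
$$
and the trace theorem completes the proof.\fin

We next describe $k_\xi$. With $K_0$ the modified Bessel function, the fundamental solution of $\Delta-\alpha\Delta^2$ in $\mathbb R^2$ is
$$
G(x)=\tfrac1{2\pi}\left(\log|x|+K_0(|x|/\sqrt\alpha)\right).
$$
The series expansion of $K_0$ shows that $G\in C^1\cap H^2_{\rm loc}$ and that $k=\nabla^\perp G$ has the form
\begin{equation}\label{kernel}
k(x)=\left(g_1(|x|^2)\log\tfrac1{|x|}+g_2(|x|^2)\right)x^\perp,\qquad g_1(0)=\tfrac1{4\pi\alpha},
\end{equation}
with $g_1,g_2$ entire. In particular $k$ is odd, continuous, and smooth away from $0$. On bounded sets it satisfies $|\nabla^2k(x)|\le c/|x|$, so that $k\in W^{2,p}_{\rm loc}$, and
\begin{equation}\label{loglip}
|k(x)-k(x')|\le c\,\ell\log\tfrac1\ell\qquad\mbox{whenever }|x-x'|\le\ell\le1/e.
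\end{equation}

\begin{lemma}\label{green}
The stream function of $k_\xi$ is $G(\cdot-\xi)+S_\xi$, where $\xi\mapsto S_\xi$ is smooth from $\Omega$ into $H^4(\Omega)$. If $\mathcal D\subset\Omega$ is a closed disc, $\xi,\xi'\in\mathcal D$, $0<\delta\le\frac1{10}$ and $|\xi-\xi'|\le3\delta$, then
\begin{equation}\label{dip}
\|S_\xi-S_{\xi'}\|_{H^4}+\|k_\xi-k_{\xi'}\|_{1,p}\le c\,\delta,\qquad
\|k_\xi-k_{\xi'}\|\le c\,\delta|\log\delta|^{1/2},
\end{equation}
with $c=c(\Omega,\alpha,p,\mathcal D)$.
\end{lemma}
{\bf Proof.} Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\mathcal D$. For $\xi$ near $\mathcal D$, the distribution $(\Delta-\alpha\Delta^2)(\chi G(\cdot-\xi))$ is the sum of the Dirac mass at $\xi$ and of a function $f_\xi(x)$, which is smooth in $(x,\xi)$ and compactly supported in $x$. By (\ref{defK}), $\nabla^\perp(\chi G(\cdot-\xi))=k_\xi+\K f_\xi$. Hence $S_\xi=(\chi-1)G(\cdot-\xi)-\psi_{\K f_\xi}$ has the stated regularity. The first estimate follows from this and from $k\in W^{2,p}_{\rm loc}$. Finally, (\ref{defK}) and (\ref{kernel}) give
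$$
\|k_\xi-k_{\xi'}\|^2=2\left(G(\xi-\xi')-G(0)\right)-(S_\xi-S_{\xi'})(\xi)+(S_\xi-S_{\xi'})(\xi')\le c\,\delta^2|\log\delta|,
$$
which is the second estimate.\fin

\section{State equation}

We use the following existence theorem. See \cite{CO,CGR} for (\ref{noslip}), and \cite{BR}, \cite[Proposition 3.2]{AC} for (\ref{slip}).

\begin{proposition}
Let $T'>0$, $\yin\in X$ and $u\in L^2(0,T';H(\curl;\Omega))$. There is a unique $y\in L^\infty(0,T';X)\cap H^1(0,T';V)$ such that $y(0)=\yin$ and, for almost every $t$,
\begin{equation}\label{weak}
\langle\partial_ty,z\rangle+2\nu(Dy,Dz)+(q_y\,y^\perp,z)=(u,z)\qquad\mbox{for all }z\in V.
\end{equation}
\end{proposition}

The solution is weakly continuous in $X$, so it can be restarted at any time. We call it \emph{free} if $u=0$. In that case $\|y(t)\|$ is nonincreasing, as one sees by taking $z=y$. Taking $z=\nabla^\perp\phi$ with $\phi\in C_c^\infty(\Omega)$ gives
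\begin{equation}\label{vort}
\partial_tq_y+\dive(q_y\,y)-\nu\Delta\curl y=\curl u
\end{equation}
in the sense of distributions. The field $y$ is Lipschitz in space, divergence-free and tangent to $\Gamma$. Its flow $\Phi_t$ therefore consists of area-preserving bi-Lipschitz maps of $\Omega$. We set $\mu=\nu/\alpha$.

\begin{lemma}
For every $t\in[0,T']$,
\begin{equation}\label{lag}
q_y(t)\circ\Phi_t=e^{-\mu t}q_y(0)+\int_0^te^{-\mu(t-t')}(\mu\curl y+\curl u)(t')\circ\Phi_{t'}\,dt'.
\end{equation}
\end{lemma}
{\bf Proof.} Note that $-\nu\Delta\curl y=\mu(q_y-\curl y)$. We test (\ref{vort}) with the compactly supported Lipschitz functions $\vartheta(t)\phi(\Phi_t^{-1}(x))$, where $\vartheta\in C_c^\infty(0,T')$ and $\phi\in C_c^\infty(\Omega)$. This gives a linear differential equation for the continuous function $t\mapsto(q_y(t)\circ\Phi_t,\phi)$, and its solution is (\ref{lag}).\fin

The next estimate is the argument of \cite[Proposition 4.4]{AC}. Its constant does not involve $y$.

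\begin{lemma}\label{comp}
Let $y$ solve $(\ref{weak})$ and let $\varphi\in L^\infty(0,T';X)\cap H^1(0,T';V)$. Define $F(t)\in V$ by
$$
\langle F,z\rangle=\langle\partial_t\varphi,z\rangle+2\nu(D\varphi,Dz)+(q_\varphi\varphi^\perp,z)-(u,z)\qquad\mbox{for all }z\in V.
$$
Then
$$
\|y(t)-\varphi(t)\|\le\Big(\|y(0)-\varphi(0)\|+\int_0^t\|F\|\,dt'\Big)\exp\Big(c\int_0^t\|\varphi\|_{H^3}\,dt'\Big).
$$
\end{lemma}
{\bf Proof.} For $z=y-\varphi$ we have $q_yy^\perp-q_\varphi\varphi^\perp=q_yz^\perp+q_z\varphi^\perp$. Hence, by Lemma \ref{tri},
$$
\tfrac12\tfrac d{dt}\|z\|^2+2\nu\|Dz\|_2^2=-(q_z\varphi^\perp,z)-\langle F,z\rangle\le c\|\varphi\|_{H^3}\|z\|^2+\|F\|\,\|z\|,
$$
and Gronwall's lemma applies.\fin

For a solution defined on $[0,T']$ we put
$$
\mathcal N(y)=\int_0^{T'}\left(1+\|y(t)\|^r\right)dt.
$$
In particular $T'\le\mathcal N(y)$.

\section{A returning vortex pair}

The next proposition is the core of the paper. We add to a state $y_*$ some potential vorticity $h_0$ located near a point $a$. After a short free evolution it is again located near $a$, except for a vortex of strength $\eta$ which has been left near a point $b$. It is essential that $c_0$ and $\kappa$ do not depend on $y_*$.

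\begin{proposition}\label{pair}
Let $\mathcal C$ be the boundary of a closed disc contained in $\Omega$. Let $a\ne b$ be points of $\mathcal C$, with open neighbourhoods $O_a,O_b\subset\Omega$. There exist $c_0>0$ and $\kappa\in(0,1]$ with the following property.

For all $\gamma\in(0,1]$, $|\eta|\le\kappa\gamma$, $y_*\in X$ and $\varepsilon>0$, there are $T'>0$, $\xi\in O_b$, and $h_0,h_1\in L^2(\Omega)$ vanishing outside $O_a$, such that
\begin{equation}\label{p1}
\int_\Omega h_0=\gamma+\eta,\qquad\int_\Omega h_1=\gamma,\qquad\|\K h_0\|_{1,p}+\|\K h_1\|_{1,p}\le c_0\gamma,
\end{equation}
and such that the free solution on $[0,T']$ with $y(0)=y_*+\K h_0$ satisfies
\begin{equation}\label{p2}
\sup_{[0,T']}\|y-y_*\|_{1,p}\le c_0\gamma,\qquad\mathcal N(y)\le\varepsilon,\qquad
\|y(T')-y_*-\K h_1-\eta k_\xi\|\le\varepsilon.
\end{equation}
\end{proposition}
{\bf Proof.} Choose coordinates in which $\mathcal C=\{|x|=R\}$, $a=(R,0)$, and $b$ has polar angle $\theta_b\in(0,2\pi)$. Fix $\beta\in(0,R/6)$ so small that
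$$
\mathcal D:=\bar B(0,R+6\beta)\subset\Omega,\quad B(a,5\beta)\subset O_a,\quad B(b,5\beta)\subset O_b,\quad
\arcsin\tfrac\beta R<\min(\theta_b,2\pi-\theta_b).
$$
Below, $c$ denotes constants depending only on $\Omega,\alpha,\nu,p,\mathcal C,\beta$. The constants $C$, and those implied by $O(\cdot)$, may depend in addition on $r$, $\gamma$ and $y_*$. None of them depends on $\kappa$, on $\eta$, or on the parameters $\delta,\rho,s$ introduced next. We proceed in six steps.\medskip

\noindent{\it Step 1. The initial vortices.} For $\delta>0$ set
$$
L=\log\frac1\delta,\qquad A=\frac{\gamma R}\delta,\qquad\Lambda=\frac{\gamma L}{4\pi\alpha},\qquad T'=\frac{2\pi}\Lambda=O(L^{-1}).
$$
We take $\delta$ so small that $\delta\le\min(\frac1{10},\frac\beta3)$ and $T'\le1$. For $s\in[0,3\beta]$, define positions and strengths by
$$
a_1=a,\quad a_2=\left(1+\tfrac\delta R\right)a,\quad a_3=\left(1+\tfrac sR\right)a,\qquad
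\gamma_1=A+\gamma,\quad\gamma_2=-A,\quad\gamma_3=\eta.
$$
Let $0<\rho<\delta^3$. Take a smooth probability density supported in $B(0,\rho)$, let $\zeta_i^0$ be its translate by $a_i$, and put $h_0=\sum_i\gamma_i\zeta_i^0$. Let $y$ be the free solution with $y(0)=y_*+\K h_0$, and let $\Phi_t$ be its flow. Define
$$
\xi_i(t)=\Phi_t(a_i),\qquad\zeta_i(t)=\zeta_i^0\circ\Phi_t^{-1},\qquad
h(t)=\sum_i\gamma_i\zeta_i(t)=A(\zeta_1-\zeta_2)+\gamma\zeta_1+\eta\zeta_3.
$$
Each $\zeta_i(t)$ is a probability density. Let $[0,t^*]$ be the largest subinterval of $[0,T']$ starting at $0$ on which
\begin{equation}\label{boot}
\tfrac\delta2\le|\xi_2-\xi_1|\le2\delta,\qquad|\xi_1|,|\xi_3|\le R+5\beta,\qquad
\max_i\max_{|x-a_i|\le\rho}|\Phi_t(x)-\xi_i(t)|\le\delta^3.
\end{equation}
These inequalities are strict at $t=0$, so $t^*>0$. For $t\le t^*$ the $\zeta_i$ are supported in $\mathcal D$, and the supports of $\zeta_1$ and $\zeta_2$ lie in a set of diameter at most $3\delta$. We have
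$$
\K(\zeta_1-\zeta_2)=\iint\zeta_1(\xi)\zeta_2(\xi')(k_\xi-k_{\xi'})\,d\xi\,d\xi'
$$
and $A\delta=\gamma R$. Hence (\ref{dip}) gives
\begin{equation}\label{size}
\|\K h(t)\|_{1,p}+\Big\|\int_\Omega h(t,\xi)\nabla^\perp S_\xi\,d\xi\Big\|_{H^3}\le c\gamma,\qquad
\|\K h(t)\|\le c\gamma L^{1/2}\qquad(t\le t^*).
\end{equation}
Using this at $t=0$, together with the decay of the energy, we obtain
\begin{equation}\label{energy}
\sup_{[0,T']}\|y\|\le CL^{1/2},\qquad\int_0^{T'}\|y\|\,dt\le CL^{-1/2},\qquad\mathcal N(y)\le CL^{r/2-1}.
\end{equation}

\noindent{\it Step 2. The background.} Set $v(t)=y(t)-e^{-\mu t}\K h(t)$ and $q_*=q_{y_*}$. By (\ref{lag}),
$$
q_v(t)\circ\Phi_t=e^{-\mu t}q_*+\mu\int_0^te^{-\mu(t-t')}\curl y(t')\circ\Phi_{t'}\,dt'.
$$
Thus $\|q_v(t)-q_*\circ\Phi_t^{-1}\|_2\le CL^{-1/2}$ by (\ref{energy}). In particular $\|q_v(t)\|_2\le C$. Moreover, for $z\in X$,
$$
|(q_*\circ\Phi_t^{-1}-q_*,\psi_z)|=|(q_*,\psi_z\circ\Phi_t-\psi_z)|
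\le\|q_*\|_2\int_0^t\|y\|_4\|z\|_4\,dt'\le CL^{-1/2}\|z\|.
$$
By (\ref{defK}) and the density of $X$ in $V$, we conclude that
\begin{equation}\label{back}
\|v(t)\|_{H^3}\le C,\qquad\|v(t)-y_*\|\le CL^{-1/2}\qquad(t\le T').
\end{equation}

\noindent{\it Step 3. The vortices stay concentrated.} In Steps 3 to 5 we take $t\le t^*$. Lemma \ref{green}, (\ref{size}), (\ref{back}) and the embedding $H^3(\Omega)\subset C^1(\bar\Omega)$ give
$$
y(t)=e^{-\mu t}\sum_i\gamma_i\,k*\zeta_i(t)+\tilde v(t),\qquad\|\tilde v(t)\|_{C^1(\bar\Omega)}\le C.
$$
Let $0<|x-a_i|\le\rho$ and $\ell(t)=|\Phi_t(x)-\xi_i(t)|$. By (\ref{loglip}), $\ell'\le C\delta^{-1}\ell\log(1/\ell)$. Since $T'\le1$, it follows that $\ell(t)\le\rho^{\exp(-C/\delta)}$. For each $\delta$ we fix $\rho$, independent of $s$, so small that
\begin{equation}\label{conc}
\ell(t)\le\delta^3/2.
\end{equation}
By (\ref{loglip}) again, $|k*\zeta_i-k(\cdot-\xi_i)|\le c\delta^3L$ in $\Omega$. As $|\gamma_i|\le C/\delta$, we obtain, uniformly in $x\in\Omega$,
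\begin{equation}\label{point}
y(t,x)=e^{-\mu t}\sum_i\gamma_i\,k(x-\xi_i(t))+\tilde v(t,x)+O(\delta).
\end{equation}

\noindent{\it Step 4. The pair follows the circle.} Put $d=\frac R\delta(\xi_2-\xi_1)$, so that $d(0)=a$. From (\ref{kernel}), (\ref{boot}) and $\Lambda t\le2\pi$ we get
$$
e^{-\mu t}A\,k(\xi_2-\xi_1)=\Lambda d^\perp+O(1).
$$
By (\ref{loglip}), wherever the third vortex may be,
$$
\tfrac R\delta\,|\eta|\,|k(\xi_2-\xi_3)-k(\xi_1-\xi_3)|\le c\kappa\gamma L\le c\kappa\Lambda.
$$
We now evaluate (\ref{point}) at $\xi_1$ and at $\xi_2$. Since $k$ is odd and $\frac R\delta(\gamma_1+\gamma_2)=A$, we find
$$
|\xi_1'-\Lambda d^\perp|\le C,\qquad|d'-\Lambda d^\perp|\le c\kappa\Lambda+C.
$$
Let $\hat a(t)=R(\cos\Lambda t,\sin\Lambda t)$, which solves $\hat a'=\Lambda\hat a^\perp$ with $\hat a(0)=a$. Rotations preserve lengths, so the second inequality gives $|d-\hat a|\le(c\kappa\Lambda+C)T'$. The first then gives $|\xi_1-\hat a|\le2\pi\sup|d-\hat a|+CT'$. Hence
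$$
|d-\hat a|+|\xi_1-\hat a|\le c\kappa+CL^{-1}.
$$
We fix $\kappa\in(0,1]$ with $c\kappa\le\beta/2$. This choice does not depend on $\gamma$ or $y_*$. For small $\delta$ we then have
\begin{equation}\label{circle}
|\xi_1(t)-\hat a(t)|\le\beta,\qquad\tfrac56\delta\le|\xi_2(t)-\xi_1(t)|\le\tfrac76\delta.
\end{equation}

\noindent{\it Step 5. The third vortex stays near the circle.} Let $x\in\Omega$ with $\dist(x,\mathcal C)\ge2\beta$. By (\ref{circle}), $x$ is at distance at least $\beta/3$ from the segment $[\xi_1,\xi_2]$. Hence $A|k(x-\xi_1)-k(x-\xi_2)|\le C$, and (\ref{point}) gives $|y(t,x)|\le C$. Take $\delta$ so small that $CT'<\beta$. Then no particle can travel a distance $\beta$ within the region $\{\dist(\cdot,\mathcal C)\ge2\beta\}$. Since $\dist(a_3,\mathcal C)=s\le3\beta$, it follows that
\begin{equation}\label{third}
\dist(\xi_3(t),\mathcal C)\le4\beta\quad\mbox{for all }s,\qquad\quad|\xi_3(t)-a_3|\le\beta\quad\mbox{if }s=3\beta.
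\end{equation}
By (\ref{conc}), (\ref{circle}) and (\ref{third}), all the inequalities in (\ref{boot}) are strict at $t^*$. Therefore $t^*=T'$, for all small $\delta$ and all $s\in[0,3\beta]$.\medskip

\noindent{\it Step 6. Choice of $s$ and conclusion.} Fix such a $\delta$. The initial state depends continuously on $s$ in $V$. By (\ref{back}) and the conservation of $\|h(t)\|_2$, the solutions are bounded in $L^\infty(0,T';X)$ uniformly in $s$. By Lemma \ref{comp} and interpolation, they depend continuously on $s$ in $C([0,T']\times\bar\Omega)$. They are also uniformly Lipschitz in $x$, so $\xi_3$ is a continuous function of $(t,s)$. By (\ref{third}) it does not vanish. It therefore has a continuous polar angle $\theta(t,s)$ on $[0,T']\times[0,3\beta]$, with $\theta(0,s)=0$.

For $s=0$ we have $a_3=a_1$, hence $\xi_3=\xi_1$ at all times. So (\ref{circle}) and (\ref{third}) give
$$
\theta(T',0)\ge2\pi-\arcsin\tfrac\beta R>\theta_b>\arcsin\tfrac\beta R\ge\theta(T',3\beta).
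$$
We choose $s$ such that $\theta(T',s)=\theta_b$, and we set
$$
\xi=\xi_3(T'),\qquad h_1=h(T')-\eta\zeta_3(T').
$$
By (\ref{third}), $|\xi-b|\le4\beta$, so $\xi\in O_b$. The functions $h_0$ and $h_1$ are supported in $B(a,5\beta)$; for $h_1$ this follows from (\ref{circle}) and $\hat a(T')=a$. Their integrals are as stated. For small $\delta$, the bounds by $c_0\gamma$ in (\ref{p1}) and (\ref{p2}) follow from (\ref{size}) and (\ref{back}), with $c_0$ a constant of type $c$. Finally,
$$
y(T')-y_*-\K h_1-\eta k_\xi=(v(T')-y_*)+(e^{-\mu T'}-1)\K h(T')+\eta\left(\K\zeta_3(T')-k_\xi\right).
$$
By (\ref{back}), (\ref{size}) and (\ref{dip}), each term on the right is $O(L^{-1/2})$ in $V$. Since $r<2$, this and (\ref{energy}) give (\ref{p2}) when $\delta$ is small enough.\fin

\section{Attainable directions}

A \emph{controlled path} is a solution on some interval $[0,T']$ whose control belongs to $C_c^\infty((0,T')\times\omega)$. Finitely many controlled paths, each starting where the previous one ends, form a controlled path, and their values of $\mathcal N$ add up.

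\begin{definition}\label{def}
A field $z\in V$ is an attainable direction if for every $\varepsilon>0$ there is $\eta_0>0$ with the following property. For all $0<|\eta|\le\eta_0$, $\yin\in X$ and $\varepsilon'>0$, some controlled path starting at $\yin$ satisfies
$$
\mathcal N(y)\le\varepsilon',\qquad\sup_{[0,T']}\|y-\yin\|_{1,p}\le\varepsilon,\qquad\|y(T')-\yin-\eta z\|\le\varepsilon|\eta|.
$$
The set of attainable directions is denoted by $\mathcal R$.
\end{definition}

\begin{lemma}\label{space}
The set $\mathcal R$ is a closed linear subspace of $V$. It contains $\K\curl f$ for every vector field $f\in C_c^\infty(\omega)$.
\end{lemma}
{\bf Proof.} Let $z=\K\curl f\in X$, so that $\langle z,\cdot\rangle=(f,\cdot)$ on $V$. Let $\vartheta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. We apply Lemma \ref{comp} with
$$
u=\tfrac\eta{T'}\,\vartheta'(t/T')f,\qquad\varphi=\yin+\eta\,\vartheta(t/T')z.
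$$
The terms $\partial_t\varphi$ and $u$ cancel in $F$, so $\|F\|$ is bounded independently of $T'$. Hence $\sup\|y-\varphi\|$ and $\mathcal N(y)$ tend to $0$ with $T'$. Any $\eta_0$ with $\eta_0\|z\|_{1,p}\le\varepsilon/2$ is therefore suitable, and $z\in\mathcal R$. In particular $0\in\mathcal R$.

If $z_1,z_2\in\mathcal R$, a path for $z_1$ followed by a path for $z_2$, both with tolerances $\varepsilon/2$ and $\varepsilon'/2$, is a path for $z_1+z_2$. For a multiple $mz$ of $z\in\mathcal R$, $m\neq0$, use the definition for $z$ with $m\eta$ and $\varepsilon/\max(1,|m|)$. Finally, if $z\in\mathcal R$ and $\|z-z'\|\le\varepsilon/2$, a path for $z$ with tolerance $\varepsilon/2$ is a path for $z'$ with tolerance $\varepsilon$. So $\mathcal R$ is closed.\fin

\begin{lemma}\label{move}
Let $z\in\mathcal R$, $\yin\in X$ and $\varepsilon>0$. Some controlled path starting at $\yin$ satisfies
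$$
\mathcal N(y)\le\varepsilon,\qquad\sup_{[0,T']}\|y-\yin\|_{1,p}\le\|z\|_{1,p}+\varepsilon,\qquad\|y(T')-\yin-z\|\le\varepsilon.
$$
\end{lemma}
{\bf Proof.} Let $\eta_0$ correspond to a tolerance $\varepsilon_1$ in Definition \ref{def}, and take an integer $N\ge1/\eta_0$. Since $\eta_0$ does not depend on the initial state, we can concatenate $N$ paths with $\eta=1/N$ and $\varepsilon'=\varepsilon/N$. After $j$ of them, the state is within $j\varepsilon_1/N\le\varepsilon_1$ of $\yin+\frac jNz$ in $V$. During the next one it moves by at most $\varepsilon_1$ in $W^{1,p}$. Since $V\subset W^{1,p}(\Omega)$ continuously, it suffices to take $\varepsilon_1$ small.\fin

\begin{proposition}\label{all}
We have $\mathcal R=V$.
\end{proposition}
{\bf Proof.} Fix an open disc $B\subset\omega$ and $\zeta\in C_c^\infty(B)$ with integral $1$. Let
$$
Z=\{\xi\in\Omega\mid k_\xi-\K\zeta\in\mathcal R\},
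$$
and let $U$ be the interior of $Z$. We show in three steps that $U=\Omega$.\medskip

\noindent{\it Step 1. First properties of $Z$.} By (\ref{defK}) and Lemma \ref{space}, $\xi\in Z$ if and only if $\psi_z(\xi)=(\zeta,\psi_z)$ for every $z$ orthogonal to $\mathcal R$ in $V$. Consequently
\begin{equation}\label{inR}
\K h-\Big(\int_\Omega h\Big)\K\zeta\in\mathcal R\qquad\mbox{for every }h\in L^2(\Omega)\mbox{ vanishing outside }U.
\end{equation}
If $z$ is orthogonal to $\mathcal R$, then $(f,z)=0$ for all $f\in C_c^\infty(\omega)$, so $\psi_z$ is constant on $B$. Hence $B\subset U$.\medskip

\noindent{\it Step 2. Propagation along circles.} Let $\mathcal C$ bound a closed disc contained in $\Omega$, let $a\in\mathcal C\cap U$ and $b\in\mathcal C\setminus\{a\}$. We claim that $b\in Z$.

Given $\varepsilon>0$, let $c_0$ and $\kappa$ be provided by Proposition \ref{pair} for
$$
O_a=U,\qquad O_b=\{\xi\in\Omega\mid\|k_\xi-k_b\|<\varepsilon/2\}.
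$$
Put $c_1=c_0+2\|\K\zeta\|_{1,p}$, choose $\gamma\in(0,1]$ with $2c_1\gamma<\varepsilon$, and set $\eta_0=\kappa\gamma$.

Now let $0<|\eta|\le\eta_0$, $\yin\in X$ and $\varepsilon'>0$. We apply Proposition \ref{pair} with $y_*=\yin-(\gamma+\eta)\K\zeta$ and with the tolerance $\varepsilon_1=\frac14\min(\varepsilon',\varepsilon|\eta|)$. It yields $\xi$, $h_0$, $h_1$ and a free solution $\hat y$ on $[0,T']$. By (\ref{inR}), the fields
$$
z_0=\K h_0-(\gamma+\eta)\K\zeta,\qquad z_1=\gamma\K\zeta-\K h_1
$$
belong to $\mathcal R$. The $W^{1,p}$ norms of $z_0$, $z_1$ and $\hat y(t)-\yin$ are at most $c_1\gamma$. Moreover
$$
\hat y(0)=\yin+z_0,\qquad\|\hat y(T')+z_1-\yin-\eta(k_\xi-\K\zeta)\|\le\varepsilon_1.
$$

With $\hat y$ now fixed, let $\varepsilon_2>0$. We build a controlled path $y$ on an interval $[0,T'']$ from three pieces. First we apply Lemma \ref{move} to $z_0$, starting at $\yin$, with tolerance $\varepsilon_2$. Then we let the state evolve freely for a time $T'$. Finally we apply Lemma \ref{move} to $z_1$, with tolerance $\varepsilon_2$. By Lemma \ref{comp} with $\varphi=\hat y$, the second piece stays within $\varepsilon_2\exp(c\int_0^{T'}\|\hat y\|_{H^3}\,dt)$ of $\hat y$ in $V$. Hence, as $\varepsilon_2\to0$,
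$$
\mathcal N(y)\le\varepsilon_1+o(1),\qquad\sup_{[0,T'']}\|y-\yin\|_{1,p}\le2c_1\gamma+o(1),
$$
$$
\|y(T'')-\yin-\eta(k_b-\K\zeta)\|\le\varepsilon_1+\tfrac\varepsilon2|\eta|+o(1).
$$
For small $\varepsilon_2$ these quantities are less than $\varepsilon'$, $\varepsilon$ and $\varepsilon|\eta|$, respectively. Thus $k_b-\K\zeta\in\mathcal R$, as claimed.\medskip

\noindent{\it Step 3. Connectedness.} Let $x\in\Omega\cap\bar U$. Choose $\rho>0$ with $B(x,2\rho)\subset\Omega$, and a point $a\in U\cap B(x,\rho)$. For every $b\in B(x,\rho)\setminus\{a\}$, the closed disc with diameter $[a,b]$ lies in $\Omega$. By Step 2, $B(x,\rho)\subset Z$, so $x\in U$. Thus $U$ is nonempty, open and closed in $\Omega$, and $U=\Omega$. By Step 1, every $z$ orthogonal to $\mathcal R$ has a constant stream function, and therefore vanishes.\fin

\section{Proof of the main results}

{\bf Proof of Theorem \ref{main}.} Since $X$ is dense in $V$, we may assume that $y_d$ is continuous and piecewise affine with values in $X$, and $y_d(0)=y_0$. Let $N>1/T$ be an integer and $t_j=jT/N$. In this proof $C$ is independent of $N$ and $j$.

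Suppose that the state $y$ has been constructed on $[0,t_j]$. By Proposition \ref{all}, we may apply Lemma \ref{move} with $\yin=y(t_j)$, $z=y_d(t_j)-y(t_j)$ and $\varepsilon=N^{-2}$. This extends $y$ up to a time $t_j'<t_{j+1}$, with
\begin{equation}\label{corr1}
\|y(t_j')-y_d(t_j)\|\le N^{-2},\qquad\int_{t_j}^{t_j'}(1+\|y\|^r)\,dt\le N^{-2},
\end{equation}
\begin{equation}\label{corr2}
\sup_{[t_j,t_j']}\|y-y(t_j)\|_{1,p}\le\|y_d(t_j)-y(t_j)\|_{1,p}+N^{-2}.
\end{equation}
On $[t_j',t_{j+1}]$ we take $u=0$. After $N$ such steps we have a control in $C_c^\infty(I\times\omega)$.

On $[t_j',t_{j+1}]$ we apply Lemma \ref{comp} with the constant field $\varphi=y_d(t_j)$, for which $\|\varphi\|_{H^3}+\|F\|\le C$. Since $y_d$ is Lipschitz in time, (\ref{corr1}) gives
\begin{equation}\label{wait}
\|y(t)-y_d(t)\|\le C/N\qquad\mbox{for }t\in[t_j',t_{j+1}].
\end{equation}
In particular this bound holds at every $t_j$, including $t_N=T$. Together with (\ref{corr2}), it yields $\|y(t)-y_d(t)\|_{1,p}\le C/N$ on all of $\bar I$. Finally, (\ref{corr1}) and (\ref{wait}) give
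$$
\int_0^T\|y-y_d\|^r\,dt\le CN^{-r}+CN^{-1}.
$$
The theorem follows by taking $N$ large.\fin

\noindent{\bf Proof of Theorem \ref{sharp}.} The paths in $C(\bar I;X)$ that start at $y_0$ are dense in $L^r(I;V_p)$. The density statements therefore follow from Theorem \ref{main}. In each of the remaining cases, convergence in the space considered implies one of the following:
\begin{itemize}
\item[(a)] $\alpha>0$, and convergence holds in $L^2(I;H^1(\Omega))$;
\item[(b)] $\alpha=0$, and convergence holds in $L^2(Q)$;
\item[(c)] $\alpha>0$, and convergence holds in $L^1(I;L^\infty(\Omega))$.
\end{itemize}
Fix a disc $B_0=B(x_0,R)$ with $\bar B(x_0,2R)\subset\Omega\setminus\bar\omega$, and let $\mathcal E(y)$ denote the left-hand side of (\ref{vort}). Suppose that $y\in C^1(\bar I;X)$ is the limit of a sequence $y_m\in\mathcal Y$ in one of these three senses. We claim that
\begin{equation}\label{resid}
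\mathcal E(y)=0\quad\mbox{in }(0,t_0)\times B_0\quad\mbox{for some }t_0>0.
\end{equation}
We have $\mathcal E(y_m)=0$ in $I\times B_0$, and the linear terms converge as distributions. Only $\dive(q_{y_m}y_m)$ has to be examined.\medskip

\noindent{\it Step 1. Cases {\rm(a)} and {\rm(b)}.} Let $z\in X$, $w=\curl z$ and $\phi\in C_c^\infty(\Omega)$. Since $\Delta z=\nabla^\perp w$ and $(w,\nabla^\perp w\cdot\nabla\phi)=0$, we have
$$
(q_z,z\cdot\nabla\phi)=\left(w,\ z\cdot\nabla(\phi-\alpha\Delta\phi)-2\alpha\nabla z:\nabla^2\phi\right).
$$
This is a continuous quadratic form on $H^1(\Omega)$. For $\alpha=0$ it equals $-(z\otimes z,\nabla\nabla^\perp\phi)$ for all $z\in V$, and is continuous on $L^2(\Omega)$. This proves (\ref{resid}) in both cases.\medskip

\noindent{\it Step 2. Case {\rm(c)}.} Choose $t_0>0$ such that $\int_0^{t_0}\|y_m\|_\infty\,dt\le R/2$ for large $m$. Write $q=q_{y_m}$, $w=\curl y_m$ and
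$$
\chi(t,x)=\Big(2R-|x-x_0|-\int_0^t\|y_m\|_\infty\,dt'\Big)_+.
$$
This weight is nonincreasing along the flow of $y_m$, and $|\nabla\chi|\le1$. The control vanishes near its support. Hence (\ref{lag}) gives
\begin{equation}\label{wq}
\|\chi^2q(t)\|_2\le4R^2\|q_{y_0}\|_2+\mu\int_0^t\|\chi^2w\|_2\,dt'.
\end{equation}
Testing $w-\alpha\Delta w=q$ with $\chi^4w$, and $w=\curl y_m$ with $\chi^2w$, we find
\begin{align*}
\|\chi^2w\|_2^2+\alpha\|\chi^2\nabla w\|_2^2&\le\|\chi^2q\|_2\|\chi^2w\|_2+4\alpha\|\chi^2\nabla w\|_2\|\chi w\|_2,\\
\|\chi w\|_2^2&\le\|y_m\|_2\left(\|\chi^2\nabla w\|_2+2\|\chi w\|_2\right).
\end{align*}
By Young's inequality, the second line implies $4\|\chi^2\nabla w\|_2\|\chi w\|_2\le\|\chi^2\nabla w\|_2^2+c\|y_m\|_2^2$. The first line then gives $\|\chi^2w\|_2\le\|\chi^2q\|_2+c\|y_m\|_2$. We insert this in (\ref{wq}) and apply Gronwall's lemma. Since $\chi\ge R/2$ on $(0,t_0)\times B_0$, the sequence $q_{y_m}$ is bounded in $L^\infty(0,t_0;L^2(B_0))$. It therefore converges weakly* to $q_y$ in that space. As $y_m\to y$ in $L^1(I;L^2(\Omega))$, the products $q_{y_m}y_m$ converge to $q_yy$ as distributions, and (\ref{resid}) follows.\medskip

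\noindent{\it Step 3. Conclusion.} For $y\in C^1(\bar I;X)$ we have $\mathcal E(y)\in C(\bar I;H^{-1}(\Omega))$, so (\ref{resid}) implies $\mathcal E(y)(0)=0$ in $B_0$. Let $\varphi=\nabla^\perp\phi$ with $0\neq\phi\in C_c^\infty(B_0)$. Then $q_\varphi\ne0$ in $B_0$, because $-(q_\varphi,\phi)\ge\|\varphi\|_2^2$. For every $y\in C^1(\bar I;X)$ and $s\in\mathbb R$,
$$
\mathcal E(y+st\varphi)(0)=\mathcal E(y)(0)+s\,q_\varphi.
$$
Hence $y+st\varphi$ lies in the closure of $\mathcal Y$ for at most one value of $s$. Since $C^1(\bar I;X)$ is dense in each of the spaces considered, this closure has empty interior.\fin

\noindent{\bf Proof of Corollary \ref{cor}.} For every $y\in L^2(I;H)$,
$$
\|y-y_d\|_{L^2(Q)}^2=\|y-\mathbb Py_d\|_{L^2(Q)}^2+\|y_d-\mathbb Py_d\|_{L^2(Q)}^2.
$$
So (\ref{inf}) holds if and only if $\mathbb Py_d$ lies in the closure of $\mathcal Y$ in $L^2(I;H)$. For $\alpha>0$ this closure is the whole space, by Theorem \ref{main} and the embedding $W^{1,1}(\Omega)\subset L^2(\Omega)$. For $\alpha=0$ and $\omega$ not dense, it is nowhere dense by Theorem \ref{sharp}, and so is its preimage under $\mathbb P$.

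Finally, let $\alpha>0$. Any fixed $u\in\mathcal U_\omega$ is admissible for large $m$, and optimality gives
$$
\|\bar y_m-\mathbb Py_d\|_{L^2(Q)}^2\le\|y_u-\mathbb Py_d\|_{L^2(Q)}^2+\lambda_m\|u\|_{L^2(Q)}^2.
$$
Letting $m\to\infty$ and then taking the infimum over $u$ shows that $\bar y_m\to\mathbb Py_d$.\fin

\end{document}
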